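\documentclass[aps,prl,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\bsq}{\beta_c^{\square}}
\newcommand{\arcosh}{\operatorname{arcosh}}
\newcommand{\pf}[1][Proof]{\par\noindent\textit{#1.} }
\newcommand{\epf}{\hfill$\blacksquare$\par\smallskip}

\begin{document}

\title{Limits of Nishimori Threshold Estimation\\
from Clean Models, Replicas, and Self-Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nishimori thresholds are often estimated from the critical point of a clean Ising
model, from models with an integer number $R\ge2$ of replicas, or from
self-duality. Here we prove limits on all three approaches for periodic lattices of
identical bonds, allowing parallel bonds and arbitrarily large unit cells and
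degrees. We construct planar lattices that have exactly Onsager's critical coupling,
and whose replica critical points match those of the square lattice to any
prescribed accuracy for \textit{all} integers $R\ge2$ at once, but whose Nishimori
thresholds are dense between $4.49\ldots\%$ and $17.82\ldots\%$. No lattice with
Onsager's coupling lies outside this interval. At this coupling, the best possible
worst-case error of a clean-to-Nishimori map is therefore $6.66\ldots$ percentage
points, and a continuous dependence on the replica critical points cannot reduce it.
We also construct self-dual planar lattices with thresholds dense between $10.25\%$
and $11.20\%$. They include surface codes that correct independent bit and phase
flips of equal rate beyond the hashing bound of $11.003\%$.
\end{abstract}

\maketitle

A clean spin model is far easier to analyze than its disordered counterpart, which
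makes it attractive to infer the critical point of the second from that of the
first. An important test case is the Nishimori point of the $\pm J$ Ising
model~\cite{Nishimori}, which governs optimal decoding of the surface
code~\cite{Dennis}. By projecting a four-replica bond weight onto its pair channel,
Mukherjee and Trebst~\cite{MT} recently estimated the Nishimori coupling as
$\frac14\arcosh e^{8\beta_c}$, where $\beta_c$ is the clean critical coupling. Their
estimate is within a percentage point of numerical thresholds on hypercubic
lattices, while the honeycomb lattice calls for a modified projection. Here we ask
how far a rule of this type can be improved, even if it is also given the exact
critical points of the replicated models.

Throughout, a \textit{lattice} is a periodic graph with identical bonds. Parallel
bonds are allowed, and no bound is placed on the size of the unit cell or on the
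degrees. Let $\eta_R$ be the critical coupling of the $R$-replica model, defined
below. The Nishimori point is $R=1$, with error threshold $p_c=1/(1+e^{2\eta_1})$.
The information that the clean model carries about it is exactly the window
\begin{equation}
\label{eq:window}
\eta_2\le\eta_1\le2\eta_2,\qquad \eta_2=\tfrac12\arcosh e^{2\beta_c},
\end{equation}
and the Nishimori point can be moved across this whole window while the replica
critical points barely move.

\begin{theorem}
\label{thm:general}
Let $G$ be a lattice with $\beta_c(G)<\infty$.
(a) Equation~\eqref{eq:window} holds.
(b) Let $\eta_0\in[\eta_2(G),2\eta_2(G)]$, $R_0\ge2$ and $\varepsilon>0$. Replacing
every bond of $G$ by a suitable series--parallel network gives a lattice $G'$ with
$|\eta_1(G')-\eta_0|\le\varepsilon$, for which $\beta_c$ and
$\eta_2,\dots,\eta_{R_0}$ are all within $\varepsilon$ of their values on $G$.
\end{theorem}

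For the square lattice the match can be made exact for the clean model and uniform
in $R$. At Onsager's coupling $\bsq=\frac12\ln(1+\sqrt2)$ the window is
$p_-\le p_c\le p_+$, with
\begin{align*}
p_-&=\tfrac12\Bigl(1-\sqrt{2\sqrt2-2}\Bigr)=4.49\ldots\%,\\
p_+&=\tfrac12\Bigl(1-\sqrt{\sqrt2-1}\Bigr)=17.82\ldots\%.
\end{align*}

\begin{theorem}
\label{thm:square}
For every $p_0\in[p_-,p_+]$ and $\varepsilon>0$ there is a planar lattice $G$ with
$\beta_c(G)=\bsq$, $|p_c(G)-p_0|\le\varepsilon$, and
\[
|\eta_R(G)-\eta_R(\Z^2)|\le\varepsilon\quad\text{for all integers }R\ge2 .
\]
\end{theorem}

Self-duality does not fix the threshold either. The duality
conjecture~\cite{NN,TSN} places it at the hashing bound $11.003\%$, where the binary
entropy equals half a bit. We obtain values on both sides of this bound, and on both
sides of the projection estimate, see Table~\ref{tab:summary}.

\begin{theorem}
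\label{thm:dual}
For every $p_0\in[10.25\%,11.20\%]$ and $\varepsilon>0$ there is a self-dual planar
lattice $G$ with $\beta_c(G)=\bsq$ and $|p_c(G)-p_0|\le\varepsilon$. Subject the
surface code on a square patch of $G$ to independent bit and phase flips of rate
$p$, with perfect syndromes and optimal decoding. As the patch grows, both logical
error rates tend to $0$ if $p\le p_0-\varepsilon$, and to $\frac12$ if
$p_0+\varepsilon\le p\le\frac12$.
\end{theorem}

\begin{table}[t]
\caption{{\bf Nishimori thresholds at Onsager's coupling.} The thresholds of each
family in the lower block are dense in the stated interval. In the last two rows the
interval cannot be enlarged.}
\label{tab:summary}
\begin{ruledtabular}
\begin{tabular}{llc}
 & $p_c$ [\%] & Source\\
\hline
Projection estimate & $10.82$ & \cite{MT}\\
Square lattice, numerics & $10.92$ & quoted in \cite{MT}\\
Duality, hashing bound & $11.00$ & \cite{NN,TSN}\\
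\hline
Self-dual planar lattices & $10.25$--$11.20$ & Thm.~\ref{thm:dual}\\
Planar lattices & $4.49$--$17.82$ & Thm.~\ref{thm:square}\\
\quad with all $\eta_{R\ge2}$ matched to $\varepsilon$ & $4.49$--$17.82$ & Thm.~\ref{thm:square}\\
\end{tabular}
\end{ruledtabular}
\end{table}

The integer-$R$ transitions are widely used as tractable stand-ins for the decoding
transition~\cite{Fan}, and Yang, Lensky, and Jian~\cite{YLJ} showed that they are
monotone in $R$. The bound $\eta_2\le\eta_1$ follows from information
percolation~\cite{AB,PW}. The other end of the window is set by the Bhattacharyya
parameter. The same parameter controls the sharp entropy and block-error inequalities
of Hassani \textit{et al.}~\cite{HKMU}, whose extremal examples use long repetition
blocks, as ours do. We need part (a) of Theorem~\ref{thm:general} to show that our
constructions are optimal; the constructions are the main contribution.

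The hashing relation has been conjectured for surface codes on general
lattices~\cite{FT,Chubb}, and derived at leading order in a replica limit for
self-dual codes~\cite{English}. Numerics show small deviations on the square lattice
and on hierarchical lattices~\cite{HB,ONB}, and indicate that the bound can be
exceeded under strongly biased noise~\cite{XZZX}. Repetition codes concatenated with
random codes are known to exceed it~\cite{DSS,SS,FW}. Theorem~\ref{thm:dual}
transfers that gain to a planar lattice by means of channel
polarization~\cite{Arikan,RDR}. We know of no earlier proof that a surface code on a
periodic planar lattice exceeds the hashing bound for this noise. Our switches
descend from the relay networks of Moore and Shannon~\cite{MS} and from Shor's
code~\cite{Shor}. Decimation on a periodic lattice was also used by Pei~\cite{Pei},
to prove reentrance below the Nishimori point.

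\paragraph{Inference setting.---}
Formally, a lattice is an infinite, connected, locally finite graph on which $\Z^d$
acts freely with finitely many orbits. It is planar if $d=2$ and it has a periodic
embedding in the plane. On a finite subgraph, draw uniform spins $\sigma_i=\pm1$ and
report each bond variable $\sigma_i\sigma_j$ as $m_{ij}$, wrongly with probability
$p=1/(1+e^{2\eta})$ and independently for different bonds. Put
$\gamma=\tanh\eta=1-2p$. The posterior $\langle\cdot\rangle_m$ is the Gibbs state
with partition function
$Z(m)=\sum_\sigma\exp(\eta\sum_{\langle ij\rangle}m_{ij}\sigma_i\sigma_j)$. For
integers $R\ge1$ let
\begin{equation}
g_R(u,v)=\frac{\sum_m Z(m)^R\,\langle\sigma_u\sigma_v\rangle_m^2}{\sum_m Z(m)^R}.
\end{equation}
The record has probability proportional to $Z(m)$, so
$g_1=\E\langle\sigma_u\sigma_v\rangle_m^2$ is the correlator on the Nishimori line.
For $R\ge2$, summing over $m$ gives $g_R=\langle Q_uQ_v\rangle$ with
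$Q_i=\sigma_i^{(1)}\sigma_i^{(2)}$, in the model with bond weight
\begin{equation}
W_\eta(x)=\cosh\Bigl(\eta\sum_{a=1}^R x_a\Bigr),\qquad
x_a=\sigma_i^{(a)}\sigma_j^{(a)} .
\end{equation}
This is the weight that Ref.~\cite{MT} projects at $R=4$. Before the sum over $m$,
the model is a ferromagnet in the variables $(m,\sigma^{(1)},\dots,\sigma^{(R)})$,
so the Griffiths--Kelly--Sherman (GKS) inequalities apply~\cite{KS,Ginibre}.

Each $g_R$ increases with $\eta$ and with the subgraph, by GKS for $R\ge2$ and by
data processing for $R=1$. We call the lattice \textit{ordered} if the
infinite-volume limit of $g_R(u,v)$ does not tend to zero with the distance between
$u$ and $v$, and we let $\eta_R$ be the infimum of the ordered couplings. The clean
correlator defines $\beta_c>0$ in the same way.

For $R=2$ the spins $Q_i$ form a clean Ising model with $e^{2\beta}=\cosh2\eta$,
that is, $\tanh\beta=\gamma^2$. This gives the formula for $\eta_2$ in
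Eq.~\eqref{eq:window}. By GKS, $g_R$ increases when the couplings of a further
replica are switched on~\cite{YLJ}, or when $m$ is frozen to $+1$. Hence
\begin{equation}
\label{eq:hierarchy}
\beta_c\le\eta_{R+1}\le\eta_R\le\eta_2\qquad(R\ge2).
\end{equation}
It also increases when replicas $2,\dots,R$ are locked together at every site. The
$Q_i$ then form a clean model with $e^{-2\beta}=w_R(\eta)$, where
$w_R(\eta)=\cosh[(R-2)\eta]/\cosh R\eta$. That model must be ordered for all
$\eta>\eta_R$, so
\begin{equation}
\label{eq:lock}
w_R(\eta_R)\le e^{-2\beta_c}=1/\cosh2\eta_2 .
\end{equation}

\paragraph{The window.---}
Consider a symmetric channel $P(y|x)$ with a uniform input $x=\pm1$, and let
$\theta=\E[x|y]$. We use the two parameters
\[
\chi=\E\theta^2,\quad
B=\E\sqrt{1-\theta^2}=\sum_y\sqrt{P(y|{+})P(y|{-})},
\]
which satisfy $1-B\le\chi\le1-B^2$. A single measured bond has $\chi=\gamma^2$ and
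Bhattacharyya parameter $B=1/\cosh\eta$.

\begin{lemma}
\label{lem:compare}
On a finite graph with uniform spins, observe each bond variable through its own
symmetric channel $P_e$, independently. Then
\begin{align*}
\langle\sigma_u\sigma_v\rangle_{e^{-2K_e}=B_e}
&\le\E\langle\sigma_u\sigma_v\rangle_y^2\\
&\le\Prob_{\chi}(u\leftrightarrow v)
\le\langle\sigma_u\sigma_v\rangle_{\tanh K_e=\chi_e}.
\end{align*}
The outer terms are ferromagnetic Ising correlators with couplings $K_e$, and
$\Prob_\chi$ is bond percolation with probabilities $\chi_e$.
\end{lemma}

\pf The second inequality is the information-percolation theorem of Abbe and
Boix-Adser\`a~\cite{AB}. The third is the standard comparison of percolation with
the random-cluster model~\cite{Grimmett}.

For the first, draw an independent configuration $\tau$ from the Ising model with
$e^{-2K_e}=B_e$. On each bond with $\tau_i\tau_j=-1$, overwrite the outcome by a
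fresh sample from $\sqrt{P_e(\cdot|{+})P_e(\cdot|{-})}/B_e$, and then forget $\tau$.
By Jensen's inequality this cannot increase
$\E\langle\sigma_u\sigma_v\rangle_y^2$. Put
$\psi(y,\sigma)=\prod_e\sqrt{P_e(y_e|\sigma_i\sigma_j)}$. Given $\sigma$, the new
record has probability a constant times
$\psi(y,\sigma)\sum_{\tau}\psi(y,\sigma\tau)$. The sum does not depend on $\sigma$,
so the new posterior is proportional to $\psi(y,\cdot)$. The true configuration
$\sigma$ and a posterior sample $\sigma'$ therefore have joint law proportional to
\[
\sum_y\psi(y,\sigma)\psi(y,\sigma')
=\prod_{e:\ \sigma_i\sigma_j\ne\sigma_i'\sigma_j'}B_e .
\]
Thus $\sigma\sigma'$ is distributed as $\tau$, and the new mean squared correlator
is $\E[\tau_u\tau_v]$. \epf

For single bonds the lemma says
$g_2|_{\eta/2}\le g_1|_\eta\le g_2|_\eta$, which proves
Theorem~\ref{thm:general}(a).

\paragraph{Series--parallel networks.---}
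A \textit{network} is a two-terminal graph built from the single bond $e$ by series
composition $A\wedge A'$ and parallel composition $A\vee A'$. Its planar dual $A^*$
is obtained by exchanging the two operations. Summing over the interior spins turns a
network into one effective bond.

On the Nishimori line, the record on $A$ is a channel whose input is the product of
the terminal spins. It is symmetric, because flipping all outcomes at one terminal
exchanges the inputs. In series the values of $\theta$ are independent and multiply,
and in parallel the likelihoods multiply. Hence
\begin{equation}
\label{eq:rules}
\begin{split}
\chi(A\wedge A')&=\chi(A)\chi(A'),\\
B(A\vee A')&=B(A)B(A').
\end{split}
\end{equation}
We call a sequence of networks \textit{on} at $\eta$ if $\chi\to1$, or equivalently
$B\to0$. We call it \textit{off} if $\chi\to0$, or equivalently $B\to1$. Being on
persists at larger $\eta$, and being off persists at smaller $\eta$. By
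Eq.~\eqref{eq:rules}, a series composition is on if both parts are on, and off if
either part is off. A parallel composition is on if either part is on, and off if
both are off.

For $R\ge2$ a network has an even effective weight $W_A$ on $\{\pm1\}^R$, which we
normalize to a probability distribution. Weights multiply in parallel and convolve
in series. Both operations preserve nonnegativity of the Fourier--Walsh
coefficients, so $W_A$ is maximal at $\pm\mathbf 1=\pm(1,\dots,1)$. We call a
sequence \textit{free} if $W_A$ tends to the uniform distribution, and
\textit{rigid} if it concentrates on $\pm\mathbf 1$.

A \textit{decoration} $G_n$ of a lattice $G$ replaces each bond, periodically, by the
$n$th member of one of finitely many sequences of networks. We refer to the original
sites as the backbone.

\begin{lemma}
\label{lem:onoff}
Let $\beta_c(G)<\infty$. If all sequences of a decoration are on at $\eta$, then
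$\eta_1(G_n)\le\eta$ for large $n$. If all are off, then $\eta_1(G_n)\ge\eta$ for
large $n$.
\end{lemma}

\pf Apply Lemma~\ref{lem:compare} to the backbone. In the first case
$\max_eB_e<e^{-2\beta_c(G)}$ eventually, so the backbone is ordered. In the second
case take any two sites $u,v$, and reveal all bond variables of a network containing
$u$ and of one containing $v$. This can only increase $g_1(u,v)$, and turns it into
a backbone correlator with at most two noiseless bonds. Eventually all other
$\chi_e$ are below the inverse of the maximal degree of $G$. Counting paths then
shows that the connection probability decays with distance. \epf

\begin{lemma}
\label{lem:stable}
Fix $R\ge2$ and $\eta>0$, and suppose that at $\eta$ the weights of all sequences of
a decoration tend to $W_\eta$, up to normalization. For large $n$, if
$\eta>\eta_R(G)$ then $\eta\ge\eta_R(G_n)$, and if $\eta<\eta_R(G)$ then
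$\eta\le\eta_R(G_n)$.
\end{lemma}

\pf We use Ginibre's duplication argument~\cite{Ginibre}. For positive even weights
write $W\succ W'$ if, for every $y$, the function $x\mapsto W(x)W'(xy)$ has strictly
positive Fourier--Walsh coefficients on all sets of even size. The odd coefficients
vanish. Suppose this holds on every bond, and let $f=Q_uQ_v$. Write the spins of the
primed model as $\sigma\tau$, and let $x_e,y_e$ be the bond variables of
$\sigma,\tau$. Then $\langle f\rangle_W-\langle f\rangle_{W'}$ is a positive
multiple of
\[
\sum_\tau[1-f(\tau)]\sum_\sigma f(\sigma)\prod_eW_e(x_e)W_e'(x_ey_e).
\]
Expanding in characters shows that each inner sum is nonnegative. Hence
$\langle f\rangle_W\ge\langle f\rangle_{W'}$.

For $\eta>\eta'>0$ we have
\[
W_\eta(x)W_{\eta'}(xy)
=\frac12\sum_{s=\pm1}\cosh\Bigl[\sum_a(\eta+s\eta'y_a)x_a\Bigr].
\]
All the numbers $\eta+s\eta'y_a$ are positive, so $W_\eta\succ W_{\eta'}$. The
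relation consists of finitely many strict inequalities, and therefore survives a
small change of either weight. Choose $\eta'$ strictly between $\eta$ and
$\eta_R(G)$. For large $n$, the backbone correlators of $G_n$ at $\eta$ are then
bounded by those of $G$ at $\eta'$, from below in the first case and from above in
the second.

Finally, order is decided on the backbone. If $u',v'$ are terminals of the networks
containing $u,v$, then GKS gives $g_R(u',v')\ge g_R(u',u)g_R(u,v)g_R(v,v')$, and for
fixed $n$ the outer factors are bounded away from zero. \epf

\paragraph{Switches hidden from the replicas.---}
For $0<\lambda<1$ let $U_n(\lambda)$ consist of $M=2\lceil\lambda^{-n}\rceil$
parallel chains of $n$ bonds each. Its dual $V_n(\lambda)$ consists of $M$ bundles in
series, each made of $n$ parallel bonds.

\begin{lemma}
\label{lem:switch}
On the Nishimori line, $U_n(\lambda)$ is on if $\gamma^2>\lambda$ and off if
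$\gamma^2<\lambda$, while $V_n(\lambda)$ is on if $1/\cosh\eta<\lambda$ and off if
$1/\cosh\eta>\lambda$. For fixed $R\ge2$, $U_n(\lambda)$ is free if
$\gamma^2<\lambda$, and $V_n(\lambda)$ is rigid if $w_R(\eta)<\lambda$.
\end{lemma}

\pf For $a_n\in[0,1]$, the power $(1-a_n)^M$ tends to $1$ if $Ma_n\to0$, and to $0$
if $Ma_n\to\infty$. A chain has $|\theta|=\gamma^n$, so
$B(U_n)=(1-\gamma^{2n})^{M/2}$, which settles $U_n$.

A bundle has $\theta=\tanh\eta S$, where $S$ is the sum of its outcomes. Each record
has probability $\cosh(\eta S)/(2\cosh\eta)^n$. With $b=1/\cosh\eta$ this gives
$\chi(V_n)=(1-a_n)^M$, where
\[
a_n=\frac{b^n}{2^n}\sum_{m}\frac1{\cosh\eta S},\qquad
\frac{b^{n+1}}{n+1}\le a_n\le b^n .
\]
The lower bound keeps only a most frequent value of $S$, for which $|S|\le1$. This
settles $V_n$.

For $R\ge2$, the Fourier--Walsh coefficient of a chain on a set of $2k$ replicas is
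$\gamma^{2kn}$ times its constant term. The weight of $U_n$ is thus proportional to
$[1+O(\gamma^{2n})]^M$, which tends to $1$ if $\gamma^2<\lambda$. A bundle puts
probability at most $2^Rw_R^n$ outside $\pm\mathbf 1$, since
$|\sum_ax_a|\le R-2$ there. For $M$ bundles in series this probability is at most
$M2^Rw_R^n$, which tends to zero if $w_R<\lambda$. \epf

\pf[Proof of Theorem~\ref{thm:general}(b)]
We may assume $\eta_2(G)<\eta_0<2\eta_2(G)$. Put
\begin{equation}
\label{eq:lm}
\lambda=\tanh^2\eta_0,\qquad\mu=1/\cosh\eta_0,
\end{equation}
and replace every bond of $G$ by
\begin{equation}
F_n=\bigl(e\vee U_n(\lambda)\bigr)\wedge V_n(\mu).
\end{equation}
On the Nishimori line both switches are on for $\eta>\eta_0$ and off for
$\eta<\eta_0$. The same then holds for $F_n$, and Lemma~\ref{lem:onoff} gives
$\eta_1(G_n)\to\eta_0$.

Now fix $R\ge2$. Equations~\eqref{eq:hierarchy} and \eqref{eq:lock}, applied to $G$,
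give
\begin{equation}
\label{eq:hidden}
\tanh^2\eta_R\le\tanh^2\eta_2<\lambda,\quad
w_R(\eta_R)\le\frac1{\cosh2\eta_2}<\mu .
\end{equation}
For all $\eta$ near $\eta_R(G)$, therefore, $U_n(\lambda)$ is free and $V_n(\mu)$ is
rigid. A free network in parallel and a rigid one in series have no effect in the
limit, so the weight of $F_n$ tends to $W_\eta$. Lemma~\ref{lem:stable}, applied on
both sides of $\eta_R(G)$, gives $\eta_R(G_n)\to\eta_R(G)$. The case $R=2$ also
gives $\beta_c(G_n)\to\beta_c(G)$. \epf

\paragraph{Square lattice.---}
In the clean model a network acts as a single coupling $K$, which increases strictly
with $\beta$. Let $t(A)=\tanh K$ and $z(A)=e^{-2K}$, both evaluated at $\bsq$. Then
$t$ is multiplicative in series and $z$ is multiplicative in parallel. Since
$t(e)=z(e)=\sqrt2-1$, induction gives $t(A^*)=z(A)$.

Write $\Z^2[F,F']$ for the square lattice with $F$ on horizontal and $F'$ on
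vertical bonds. The anisotropic Ising model is critical when
$\tanh K_h=e^{-2K_v}$~\cite{Onsager,McCoyWu}, so
\begin{equation}
\label{eq:onsager}
t(F)=z(F')\quad\Longrightarrow\quad\beta_c(\Z^2[F,F'])=\bsq .
\end{equation}
Two further facts are needed. They are proved in Appendices~\ref{app:tuning} and
\ref{app:largeR}.

\begin{lemma}
\label{lem:tune}
Let $\sqrt2-1<\lambda,\mu<1$. There are sequences $\tilde U_n,\tilde V_n$ with
$t(\tilde U_n)=z(\tilde V_n)$ that satisfy all conclusions of
Lemma~\ref{lem:switch} for $U_n(\lambda)$ and $V_n(\mu)$, respectively.
\end{lemma}

\begin{lemma}
\label{lem:largeR}
$\eta_R(\Z^2)\to\bsq$ as $R\to\infty$.
\end{lemma}

\pf[Proof of Theorem~\ref{thm:square}]
We may assume $p_-<p_0<p_+$. Let $\eta_0$ be the coupling that corresponds to $p_0$.
Then $\lambda$ and $\mu$ in Eq.~\eqref{eq:lm} exceed $\sqrt2-1$. Put
$G_n=\Z^2[F_n,F_n']$ with
\[
F_n=(e\vee\tilde U_n)\wedge\tilde V_n,\qquad
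F_n'=(e\wedge\tilde V_n)\vee\tilde U_n .
\]
At $\bsq$ the networks $\tilde V_n$ and $\tilde U_n$ have the same clean couplings
as $\tilde U_n^*$ and $\tilde V_n^*$, respectively. So $F_n'$ has the same coupling
as $F_n^*$, and Eq.~\eqref{eq:onsager} gives $\beta_c(G_n)=\bsq$.

Both $F_n$ and $F_n'$ are on above $\eta_0$ and off below it. By
Eq.~\eqref{eq:hidden}, both have weights tending to $W_\eta$ for $\eta$ near
$\eta_R(\Z^2)$. As before, $\eta_1(G_n)\to\eta_0$ and
$\eta_R(G_n)\to\eta_R(\Z^2)$ for each fixed $R\ge2$.

Choose $R_0$ with $\eta_{R_0}(\Z^2)\le\bsq+\varepsilon/2$. Then take $n$ so large
that $|p_c(G_n)-p_0|\le\varepsilon$ and
$|\eta_R(G_n)-\eta_R(\Z^2)|\le\varepsilon/2$ for $2\le R\le R_0$. For $R>R_0$,
Eq.~\eqref{eq:hierarchy} places both $\eta_R(G_n)$ and $\eta_R(\Z^2)$ in
$[\bsq,\bsq+\varepsilon]$. \epf

\paragraph{Self-dual lattices.---}
The lattice $\Z^2[F,F^*]$ is self-dual for every network $F$. Indeed, if each
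vertical network is drawn as a translate of the geometric dual of a horizontal one,
the dual lattice is the original shifted by $(\frac12,\frac12)$. By
Eq.~\eqref{eq:onsager} it has Onsager's coupling. To control its threshold we must
switch $F$ and $F^*$ at the same error rate.

\begin{lemma}
\label{lem:both}
There are sequences $N_n$ and $O_n$ such that, for all $p\in[0.1025,0.112]$, both
$N_n$ and $N_n^*$ are on, and both $O_n$ and $O_n^*$ are off.
\end{lemma}

\pf By monotonicity it suffices to construct $N_n$ at $p=0.112$ and $O_n$ at
$p=0.1025$.

Let $I(A)$ be the capacity, in bits, of the channel of $A$. It satisfies
$I\le\chi$. The maps $A\mapsto A\wedge A$ and $A\mapsto A\vee A$ act on this channel
as Ar\i kan's two polarization steps. For a word $w\in\{\wedge,\vee\}^k$ let $A^w$
be the result of applying them in turn. The polarization theorem~\cite[Theorem
1]{Arikan} states that, for each $\delta\in(0,1)$, the fraction of words with
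$I(A^w)>1-\delta$ tends to $I(A)$ as $k\to\infty$. Now
$(A^w)^*=(A^*)^{\bar w}$, where $\bar w$ is the complementary word. The fraction of
words with $I((A^w)^*)>1-\delta$ therefore tends to $I(A^*)$. If
\begin{equation}
\label{eq:superadd}
I(A)+I(A^*)>1,
\end{equation}
the two sets of words intersect for large $k$, as in quantum polar
coding~\cite{RDR}. Appendix~\ref{app:code} verifies Eq.~\eqref{eq:superadd} for five
parallel bonds at $p=0.112$. Letting $\delta\to0$ gives $N_n$.

At $p=0.1025$ we have $\gamma=0.795$, and with $\nu=0.7747$,
\begin{align*}
\chi(e\vee e)&=\frac{2\gamma^2}{1+\gamma^2}=0.7745\ldots<\nu,\\
B(e\wedge e)&=\sqrt{1-\gamma^4}=0.7749\ldots>\nu .
\end{align*}
Let $O_n$ be $U_n(\nu)$ with every bond replaced by $e\vee e$. Then
$B(O_n)\ge[1-\chi(e\vee e)^n]^M\to1$. Its dual is $V_n(\nu)$ with every bond
replaced by $e\wedge e$, which acts as a single measured bond with
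$1/\cosh\eta=B(e\wedge e)$. It is off by Lemma~\ref{lem:switch}. \epf

\pf[Proof of Theorem~\ref{thm:dual}]
Moving $p_0$ slightly and decreasing $\varepsilon$, we may assume that
$p_0\pm\varepsilon\in[0.1025,0.112]$. Let $X_n=U_n((1-2p_0)^2)$, which is on for
$p<p_0$ and off for $p>p_0$. Define $F_n$, and hence its dual, by
\begin{align*}
F_n&=(X_n\wedge N_n)\vee(X_n^*\wedge O_n),\\
F_n^*&=(X_n^*\vee N_n^*)\wedge(X_n\vee O_n^*).
\end{align*}
At $p_0\pm\varepsilon$, Lemma~\ref{lem:both} shows that $X_n^*\wedge O_n$ is off and
$X_n^*\vee N_n^*$ is on, whatever $X_n^*$ does. The other two brackets are in the
same state as $X_n$. So $F_n$ and $F_n^*$ are both on at $p_0-\varepsilon$ and both
off at $p_0+\varepsilon$. For large $n$, Lemma~\ref{lem:onoff} gives
$|p_c-p_0|\le\varepsilon$ on $\Z^2[F_n,F_n^*]$. The statement on logical errors
follows by counting paths, see Appendix~\ref{app:code}. \epf

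\paragraph{Discussion.---}
On lattices with Onsager's coupling, any function of $\beta_c$ has worst-case error
at least $(p_+-p_-)/2=6.66\ldots$ percentage points, and the midpoint of the window
attains this value. The projection estimate has worst-case error $7.00$ points on the
same class, so it can be improved by only about a third of a point. The same lower
bound holds for every rule that depends on the full sequence $(\eta_R)_{R\ge2}$
continuously in the supremum norm. Solving the replicated models exactly, instead of
projecting them, therefore does not help if only their critical points are kept.

Reference~\cite{MT} notes that the square-lattice threshold lies between the
projection estimate and the hashing bound, and that neither is known to be a rigorous
bound. Theorem~\ref{thm:dual} shows that both inequalities fail among self-dual
planar lattices. A proof of either one for the square lattice must use more than
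planarity, periodicity, and self-duality.

Our unit cells and degrees grow without bound as $\varepsilon\to0$, so the codes are
not practical proposals, and the results are consistent with the accuracy observed on
hypercubic lattices. They show that a guarantee of such accuracy requires further
information about the lattice. We have not determined the full range of self-dual
thresholds, and we have not treated Potts or clock variables.

\appendix

\section{Exact tuning of the clean coupling}
\label{app:tuning}

\subsection*{Rational couplings}
Let $D(t)=(1-t)/(1+t)$, so that $z=D(t)$ and $t=D(z)$, and put $t_0=\sqrt2-1$. We
first show that every rational in $(0,1)$ equals $t(A)$ for some network $A$, and
hence also $z(A^*)$.

The set of values of $t$ is closed under products, by series composition, and under
$D$, by duality. It contains $D(t_0^2)^2=1/2$ and $D(1/2)=1/3$. The identity
\[
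\frac1k=\frac1{k-2}\,D\Bigl(\frac1{k-1}\Bigr)\qquad(k\ge4)
\]
shows by induction that it contains $1/k$ for all $k\ge2$. It then contains
$(k-1)/k=D(1/(2k-1))$. Every rational in $(0,1)$ is a telescoping product of such
numbers.

\subsection*{Proof of Lemma~\ref{lem:tune}}
Take $U=U_n(\lambda)$ and $V=V_k(\mu)$ with $n$ and $k$ even. The conjugation of
$\mathbb Q(\sqrt2)$ sends $t_0$ to $-1/t_0$, and so sends $D(t_0^n)$ to
$-D(t_0^n)$. Since $M$ is even, $z(U)=D(t_0^n)^M$ is rational. Hence $a=t(U)$ is
rational, and by duality so is $b=z(V)$. Since $\lambda,\mu>t_0$,
\begin{align*}
\ln a&=-n\ln(\lambda/t_0)+O(1),\\
\ln b&=-k\ln(\mu/t_0)+O(1).
\end{align*}
Choose $k=k(n)$ so that $\ln a-\ln b$ stays bounded. For large $n$ the intervals
$(a^2,a)$ and $(b^2,b)$ then overlap.

For arbitrary networks $T,T'$ put
\[
\tilde U=U\wedge(U\vee T),\qquad\tilde V=V\vee(V\wedge T').
\]
As $z(T)$ runs over the rationals in $(0,1)$, the value
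$t(\tilde U)=a\,D\bigl(D(a)z(T)\bigr)$ runs over all rationals in $(a^2,a)$. In the
same way, $z(\tilde V)$ takes every rational value in $(b^2,b)$. We can therefore
choose $T$ and $T'$ with $t(\tilde U)=z(\tilde V)$.

The switching behavior does not depend on these choices. By the series and parallel
rules, $\tilde U$ is on or off whenever $U$ is, and likewise for $\tilde V$ and $V$.
If $U$ is free then so is $\tilde U$, because convolution cannot increase the
distance to the uniform distribution. If $V$ is rigid then so is $\tilde V$, because
its weight is multiplied by a function that is maximal at $\pm\mathbf 1$. \epf

\section{Large replica number}
\label{app:largeR}

The limit in Lemma~\ref{lem:largeR} was argued on physical grounds in
Ref.~\cite{Fan}. We prove it by coarse graining. By Eq.~\eqref{eq:hierarchy} it
suffices to fix $\eta>\bsq$ and establish order for large $R$.

\subsection*{Random-cluster representation}
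On a finite subgraph $\Lambda$, the ferromagnet in $(m,\sigma^{(a)})$ has one
interaction $\phi=m_{ij}\sigma_i^{(a)}\sigma_j^{(a)}$ for each bond and replica.
Expand $e^{\eta\phi}\propto1+\rho\,\mathbf 1[\phi=1]$, with $\rho=e^{2\eta}-1$.
This gives a random set $\omega=(\omega^1,\dots,\omega^R)$ of open interactions. Its
law $\Prob_\Lambda$ is proportional to $\rho^{|\omega|}$ times the number of
configurations satisfying all open interactions. Call a product of the variables
\textit{fixed} if it is a product of open interactions. Then
$g_R(u,v)=\Prob_\Lambda(Q_uQ_v\text{ is fixed})$.

Given all other interactions, $\phi$ is open with probability $\rho/(1+\rho)$ if they
fix it, and $\rho/(2+\rho)=\gamma$ otherwise. This probability is increasing in the
other interactions. By Holley's criterion~\cite{Grimmett}, the configuration on a
subgraph $\Lambda'$ dominates $\Prob_{\Lambda'}$ whatever happens outside, and
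$\Prob_{\Lambda'}$ dominates independent percolation with density $\gamma$. In
particular $\Prob_\Lambda$ increases to a limit $\Prob$ on $\Z^2$. Being fixed is an
increasing union of local events, so in infinite volume
$g_R(u,v)\ge\Prob(Q_uQ_v\text{ is fixed})$.

Call a rectangle $\Lambda'$ \textit{flat} if each of its plaquettes has all four
bonds open in some replica $a\ge3$. Under $\Prob_{\Lambda'}$ this fails with
probability at most $|\Lambda'|(1-\gamma^4)^{R-2}$. In a flat rectangle the product
of $m$ around every closed path is fixed, so the satisfying configurations have
$m_{ij}=\tau_i\tau_j$ for some $\tau$. Their number is a constant times
$\prod_a2^{k(\omega^a)}$, where $k$ counts clusters. Conditional on flatness,
$\omega^1$ and $\omega^2$ are thus independent random-cluster configurations of the
clean Ising model on $\Lambda'$, with coupling $\eta$ and free boundary.

\subsection*{Coarse graining}
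For $x\in\Z^2$ let $S_x=\ell x+[0,\ell]^2$. For neighbors $x,y$ let $\Lambda_{xy}$
be the rectangle $S_x\cup S_y$ enlarged by $\ell$ on every side. Call the coarse bond
$xy$ \textit{good} if $\Lambda_{xy}$ is flat, and if each of $\omega^1,\omega^2$
crosses $S_x\cup S_y$ lengthwise and crosses both squares in both directions. This
is an increasing event on $\Lambda_{xy}$.

A missing crossing produces a dual open path of diameter at least $\ell$. Since
$\eta>\bsq$, the dual of the clean random-cluster model is subcritical. Even with
wired boundary, it connects the center of a box of radius $r$ to the boundary with
probability at most $e^{-cr}$~\cite{DRT}. Hence
\[
\Prob_{\Lambda_{xy}}(xy\text{ is bad})
\le C\ell^2\bigl[e^{-c'\ell}+(1-\gamma^4)^{R-2}\bigr],
\]
with $C,c'>0$ independent of $\ell$ and $R$. Choosing first $\ell$ and then $R$
large makes this smaller than any given $\delta$.

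Any $k$ coarse bonds include at least $k/C'$ whose rectangles $\Lambda_{xy}$ are
disjoint, with $C'$ an absolute constant. By the domination above, all $k$ are bad
with probability at most $\delta^{k/C'}$. For small $\delta$, the Peierls argument
shows that any two coarse sites are joined by a good path with probability at least
$1/2$.

In each square $S_x$ of such a path choose a site $u_x$ at which a horizontal
crossing of $\omega^1$ meets a vertical crossing of $\omega^2$. For a good bond $xy$,
all crossings of $S_x$ and $S_y$ in a given replica $a\in\{1,2\}$ are connected inside
$S_x\cup S_y$. So $u_x$ and $u_y$ are joined there by a path in $\omega^1$ and by a
path in $\omega^2$. The product of the interactions along both paths is
$Q_{u_x}Q_{u_y}$ times the product of $m$ around a closed path. By flatness,
$Q_{u_x}Q_{u_y}$ is fixed. Multiplying along the good path gives
$\sum_{u\in S_x,v\in S_y}g_R(u,v)\ge1/2$ for all $x,y$. The model is therefore
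ordered. \epf

\section{Self-dual surface codes}
\label{app:code}

\subsection*{Five parallel bonds}
That fivefold repetition improves on hashing is known~\cite{DSS,SS,FW}. We check the
instance needed here, using natural logarithms. Let $A$ be five parallel bonds,
$p=0.112$, $r=p/(1-p)=14/111$, and $\varphi(y)=(1+y)\ln(1+y)-y\ln y$. Grouping the
records by the number $k$ of minority outcomes gives
\[
[1-I(A)]\ln2=\sum_{k=0}^2\binom5kp^k(1-p)^{5-k}\varphi(r^{5-2k}).
\]
The three terms are less than $0.00021$, $0.00504$, and $0.03469$, so the sum is less
than $0.0400$. The dual chain acts as one bond with $|\theta|=\gamma^5$, where
$\gamma=0.776$. Thus
\[
I(A^*)\ln2=\sum_{k\ge1}\frac{\gamma^{10k}}{2k(2k-1)}
\ge\frac{\gamma^{10}}2+\frac{\gamma^{20}}{12}>0.0401 .
\]
This proves Eq.~\eqref{eq:superadd}.

\subsection*{Logical error rates}
Take the patch of $\Z^2$ with $\ell$ rows of $\ell$ horizontal bonds, and contract
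its left and right sides to terminals $s,s'$. Decorate it with $F_n$ and $F_n^*$. The
surface code has a qubit on every bond, and stabilizers on the nonterminal sites and
on the bounded faces. Optimal correction of one error type is equivalent to guessing
$\sigma_s\sigma_{s'}$ from the record~\cite{Dennis}. The other type gives the same
problem on the dual patch, which is again decorated with $F_n$ and $F_n^*$. Fix $n$
so large that both networks have $B\le1/4$ at $p_0-\varepsilon$ and $\chi\le1/4$ at
$p_0+\varepsilon$.

For $p\le p_0-\varepsilon$, decode to a most likely backbone configuration. The
backbone bonds on which it is wrong form a disjoint union of minimal cuts. If the
guess of $\sigma_s\sigma_{s'}$ is wrong, one of these cuts separates the terminals.
By maximality, the outcomes on this cut are at least as likely under the wrong bond
values as under the true ones. For a given cut of $k$ bonds this has probability at
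most $4^{-k}$, by Markov's inequality for the square root of the likelihood ratio.
Such cuts are self-avoiding dual paths across the patch, so $k\ge\ell$ and there are
at most $\ell\,3^k$ of them. The optimal error rate is at most
$\ell\sum_{k\ge\ell}(3/4)^k$, which tends to zero.

For $p_0+\varepsilon\le p\le1/2$, Lemma~\ref{lem:compare} and the same count for
paths from $s$ to $s'$ give
$\E\langle\sigma_s\sigma_{s'}\rangle_m^2\le\ell\sum_{k\ge\ell}(3/4)^k$. The optimal
error rate $\frac12(1-\E|\langle\sigma_s\sigma_{s'}\rangle_m|)$ therefore tends to
$1/2$. This completes the proof of Theorem~\ref{thm:dual}. \epf

\end{document}
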